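\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\tH}{\mathrm{H}}
\newcommand{\tR}{\mathrm{R}}
\newcommand{\mrh}{\MR^{(\tH)}}
\newcommand{\mrr}{\MR^{(\tR)}}
\newcommand{\swh}{\SW^{(\tH)}}
\newcommand{\swr}{\SW^{(\tR)}}
\newcommand{\homo}{*,\mathrm{hom}}
\newcommand{\harm}{\mathcal{H}_n}
\newcommand{\one}{\mathbf{1}}

\title{\bf Revealed versus Hidden Lotteries in School Choice:\\
Short Proofs and Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A school district that breaks ties by lottery can show students their numbers
before they apply, or keep the numbers hidden. Naghizadeh and Wang recently
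compared the two policies for $n$ students who each apply to one of $n$ schools.
They proved that the largest factor by which hiding can raise social welfare is
$\Theta(\sqrt n)$, and that revealing can raise it by a factor of at most
$O(\log^2 n)$. We give a simpler proof of their welfare theorem in full, and also
of their other three theorems. Their multiscale argument for the $O(\log^2 n)$
bound is replaced by a one-line contraction, and our heterogeneous lower bounds
never require solving for a revealed equilibrium. The same approach settles their
question about logarithmic factors: hiding raises the match rate by a factor of
at most $3$, and the largest welfare gain from revealing is a factor of
$\Theta(\log n)$.
\end{abstract}

\section{Introduction}

When a school has more applicants than seats, a lottery number often decides who
is admitted. A student who can list only a few schools has good reason to want
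this number in advance, and New York City has disclosed it since 2022
(see~\cite{NW}). Disclosure also changes where everyone else applies, so its
overall effect is not obvious.

Naghizadeh and Wang~\cite{NW} quantify this effect for lists of length one. We
regard their comparison of social welfare~\cite[Theorem~3]{NW} as the main
theorem. It is accompanied by theorems on the invariance of equilibria, the match
rate, and the additive difference in welfare. In this work we prove all four from
first principles, keeping their numbering. The proofs change as follows.
\begin{itemize}
\item The $O(\log^2n)$ bound in Theorem~\ref{thm:sw} is proved in~\cite{NW} by
splitting ratios of admission probabilities into dyadic ranges, re-indexing
nested sets of schools within each range, and charging applications to a harmonic
sum. We show instead that the total excess of these ratios above a fixed
threshold shrinks geometrically; see~\eqref{eq:contract}. The two inductions
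behind the $O(\sqrt n)$ bound become one displayed inequality each.

\item The heterogeneous lower bounds in~\cite{NW} follow the revealed equilibrium
student by student, in four separate analyses. We only bound the availability of
seats. In particular, one estimate gives both the $\Omega(\sqrt n)$ ratio in
Theorem~\ref{thm:sw} and the corresponding $\Omega(n)$ difference in
Theorem~\ref{thm:diff}.

\item For the match rate, one weighted sum improves the upper bound in
Theorem~\ref{thm:mr} from $O(\log n)$ to $3$. The lower bound improves from
$1.038$ to $1.08$.
\end{itemize}
It is conjectured in~\cite{NW} that the logarithmic factors in the heterogeneous
bounds come only from the proofs. The last item confirms this for the match rate.
For social welfare, exactly one of the two logarithms can be removed
(Proposition~\ref{prop:tight}). That result is an addition, and none of the four
theorems relies on it.

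\section{Related work}

\paragraph{School choice.}
The closest work is~\cite{NW}, which contains the only earlier proofs of these
theorems that we know of. We reuse several of its ideas, and prove each of them
here. Lemma~\ref{lem:compare} is a functional form of its flow comparison lemma.
The homogeneous arguments, the two-step plan for the $O(\sqrt n)$ bound, and the
paired economy in Appendix~\ref{app:diff} come from that paper. Our common-rare
economy and our match rate economy modify its constructions. As reported there,
the perfect match rate of the revealed lottery under a common ranking is due to
Huang and Zhang~\cite{HZ}.

\paragraph{Game theory.}
Uniqueness of equilibrium loads for heterogeneous users of parallel resources is
classical~\cite{Konishi,Milchtaich}, and our proof of Theorem~\ref{thm:inv} is a
monotonicity argument in the style of Rosen~\cite{Rosen}. Bounding welfare
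through a chosen deviation is standard in the study of the price of
anarchy~\cite{RST}. The order $\sqrt n$ also governs the welfare loss of random
priority under unit-sum valuations~\cite{FFZ}.

\paragraph{Cup games.}
The upper bound in Proposition~\ref{prop:tight} maintains an invariant for sets
of every size. This idea, and the interpolation between a smaller and a larger
set in the inductive step, are adapted from Kuszmaul and Westover's analysis of
the variable-processor cup game~\cite[Theorem~5.1]{KW}.

\section{Problem formulation}

We use the model of~\cite{NW}. There are $n\ge2$ students and $n$ schools with
one seat each. An \emph{economy} specifies finitely many types $t$, with prior
probabilities $p_t>0$ and valuations $v_{tj}>0$ satisfying $\sum_jv_{tj}=1$.
Types are independent and private. Students receive the lottery numbers
$1,\dots,n$ in uniformly random order, and each applies to one school. A school
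admits its applicant with the smallest number, and unmatched students get utility
$0$. Rankings are \emph{homogeneous} if $v_{t1}\ge\dots\ge v_{tn}$ for all $t$.
The \emph{heterogeneous} setting places no restriction on rankings.

An information policy splits $[n]$ into consecutive blocks and tells each student
which block contains their number. The \emph{hidden} lottery (H) has one block,
and the \emph{revealed} lottery (R) has $n$ singleton blocks.

\subsection{Equilibrium strategies}

A strategy profile gives a distribution over schools for each type and block. If
type $t$ uses $\pi_t$ in some block, the \emph{flow} from that block to school
$j$ is $q_j=\sum_tp_t\pi_{tj}$. Let $b$ be the size of the block, and let
$\beta_j$ be the probability that nobody in an earlier block applies to $j$. An
applicant from this block is admitted to $j$ with probability
\begin{equation}\label{eq:admit}
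\alpha_j=\beta_j\,\phi_b(q_j),\qquad\text{where }
\phi_b(q)=\frac1b\sum_{i=0}^{b-1}(1-q)^i .
\end{equation}
The profile is a (symmetric Bayesian Nash) \emph{equilibrium} if, in every block,
each $\pi_t$ is supported on the maximizers of $v_{tj}\alpha_j$. One exists,
because every finite symmetric game has a symmetric mixed
equilibrium~\cite{Nash}.

\subsection{Matching outcomes under information policies}

The match rate $\MR$ is the expected fraction of students who are matched. The
social welfare $\SW$ is the expected sum of utilities. We write
$\SW^*_{\tH/\tR}$ and $\SW^*_{\tH-\tR}$ for the suprema of $\swh/\swr$ and
$\swh-\swr$ over economies of size $n$, and define the other comparisons in the
same way. The superscript ``hom'' restricts the supremum to homogeneous rankings.

Revealed outcomes can depend on how students break ties. Under homogeneous
rankings we follow~\cite{NW} and break ties toward the smaller index. By
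induction, the student with number $r$ then takes school $r$, so
\begin{equation}\label{eq:homR}
\mrr=1\qquad\text{and}\qquad \swr=\sum_r\sum_tp_tv_{tr}=1 .
\end{equation}
No other convention is needed. Our heterogeneous upper bounds hold for all
equilibria, and each lower bound comes from economies in which it holds for all
equilibria. This covers the infimum over tie-breaking rules taken in~\cite{NW}.

\subsection{Illustrative example}

\begin{example}\label{ex:one}
Take a single type with valuations $(n,1,\dots,1)/(2n-1)$. Under the hidden
lottery, if everyone applies to school $1$, then every school offers expected
utility $1/(2n-1)$. This profile is therefore an equilibrium, with $\mrh=1/n$ and
$\swh=n/(2n-1)$. Revealing the lottery raises both values to $1$.
\end{example}

\section{Theoretical results}

Write $c_n=1-(1-1/n)^n>1-1/e$ and $\harm=\sum_{r=1}^n1/r$.

\subsection{Invariance of multiple equilibria}

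\begin{theorem}\label{thm:inv}
Under any information policy, two equilibria that agree on all singleton blocks
have the same match rate and the same social welfare.
\end{theorem}

See Appendix~\ref{app:inv} for the proof. To evaluate the hidden lottery, it
therefore suffices to find one equilibrium.

\subsection{Comparison of revealed versus hidden lotteries}

\subsubsection{Ratio of match rate}

\begin{theorem}\label{thm:mr}
\begin{enumerate}[label=(\alph*)]
\item For homogeneous rankings, $\MR^{\homo}_{\tH/\tR}=c_n$ and
$\MR^{\homo}_{\tR/\tH}=n$.
\item For heterogeneous rankings, $\MR^*_{\tH/\tR}\le3$,
$\liminf_{n\to\infty}\MR^*_{\tH/\tR}>1.08$, and $\MR^*_{\tR/\tH}=n$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:mr} for the proof.\footnote{The lower bound is written with
$\lim$ in~\cite{NW}. The proof there, like ours, bounds the lower limit.} The
starting point is that revealing moves applications toward the schools whose
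admission probability has grown by the largest factor. We sum this inequality
over lottery numbers, giving number $r$ a weight proportional to $r$.

\subsubsection{Ratio of social welfare}

\begin{theorem}[Main theorem]\label{thm:sw}
\begin{enumerate}[label=(\alph*)]
\item For homogeneous rankings, $\SW^{\homo}_{\tH/\tR}=\Theta(\log n)$ and
$\SW^{\homo}_{\tR/\tH}=2-1/n$.
\item For heterogeneous rankings, $\SW^*_{\tH/\tR}=\Theta(\sqrt n)$ and
$\SW^*_{\tR/\tH}\le1+(1+\ln n)^2$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:sw} for the proof. The reason for the last bound is that a
school can look much better after revealing only if it was crowded before. Such
schools continue to attract applications as a group, so their advantage decays
geometrically in the lottery number. A finer induction and one more economy give
the exact order.

\begin{proposition}\label{prop:tight}
We have $\SW^*_{\tR/\tH}\le1+\harm$ and $\SW^*_{\tR/\tH}=\Omega(\log n)$.
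\end{proposition}

This is proved in Appendix~\ref{app:tight}.

\subsubsection{Difference of social welfare}

\begin{theorem}\label{thm:diff}
\begin{enumerate}[label=(\alph*)]
\item For homogeneous rankings, $\SW^{\homo}_{\tH-\tR}=\Theta(\log n)$ and
$\SW^{\homo}_{\tR-\tH}=\frac{n-1}{2n-1}$.
\item For heterogeneous rankings, $\SW^*_{\tH-\tR}$ and $\SW^*_{\tR-\tH}$ are
both $\Theta(n)$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:diff} for the proof. Only the last lower bound needs an
argument beyond those for Theorem~\ref{thm:sw}.

\section{Conclusion and discussion}

One comparison of best responses yields the invariance of equilibria, the
constant bound on the match rate, and the logarithmic bounds on welfare. Every
ratio and difference in Theorems~\ref{thm:mr}--\ref{thm:diff} is now determined
up to a constant factor.

\paragraph{Open problems.}
For large $n$, the value of $\MR^*_{\tH/\tR}$ lies between $1.08$ and $3$, and we
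have not optimized either constant. Our proofs use the fact that expected utility
is one valuation times one admission probability. Longer lists lack this form,
and we do not know whether the same bounds hold for them.

{\small
\begin{thebibliography}{9}
\bibitem{FFZ} A. Filos-Ratsikas, S. K. S. Frederiksen, and J. Zhang. Social
welfare in one-sided matchings: Random priority and beyond. arXiv:1403.1508, 2014.
\bibitem{HZ} Huang and Zhang, 2025. Cited through~\cite{NW}, where it is
reference~23.
\bibitem{Konishi} H. Konishi. Uniqueness of user equilibrium in transportation
networks with heterogeneous commuters. \emph{Transportation Science}, 38, 2004.
\bibitem{KW} W. Kuszmaul and A. Westover. The variable-processor cup game.
arXiv:2012.00127, 2020.
\bibitem{Milchtaich} I. Milchtaich. Topological conditions for uniqueness of
equilibrium in networks. \emph{Mathematics of Operations Research}, 30, 2005.
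\bibitem{NW} P. Naghizadeh and J. Wang. The double-edged sword of information:
Revealed versus hidden lotteries in school choice. arXiv:2609.34074, September
2026, revised November 2026.
\bibitem{Nash} J. Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54,
1951.
\bibitem{Rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for
concave $n$-person games. \emph{Econometrica}, 33, 1965.
\bibitem{RST} T. Roughgarden, V. Syrgkanis, and \'E. Tardos. The price of anarchy
in auctions. arXiv:1607.07684, 2016.
\end{thebibliography}}

\appendix

\section{Notation and preliminaries}

We write $z_+=\max\{z,0\}$, and ``student $r$'' means the student with lottery
number $r$.

\subsection{Revealed and hidden lotteries}

In a revealed equilibrium, let $x_{rj}$ and $a_{rj}$ be the flow and the
admission probability of student $r$ at school $j$. Let
$u_{tr}=\max_jv_{tj}a_{rj}$. Then
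\[
a_{1j}=1,\qquad a_{r+1,j}=(1-x_{rj})a_{rj},\qquad \swr=\sum_r\sum_tp_tu_{tr}.
\]
In a hidden equilibrium, let $q_j$ and $h_j=\phi_n(q_j)$ be the flow and the
admission probability. Let $u_t=\max_jv_{tj}h_j$, so that
$\swh=n\sum_tp_tu_t$. School $j$ is filled with probability
\begin{equation}\label{eq:fill}
nq_jh_j=1-(1-q_j)^n\le\min\{1,nq_j\}.
\end{equation}
Since $h_j\ge(1-q_j)^{n-1}$, this identity gives $nq_jh_j+(1-q_j)h_j\ge1$, that
is,
\begin{equation}\label{eq:h}
1/h_j\le1+(n-1)q_j .
\end{equation}

\subsection{Connection between revealed and hidden lotteries}

\begin{lemma}\label{lem:compare}
Let $S$ be a set of schools in which every type values some school positively.
For $j\in S$, let $\alpha_j>0$, $\alpha'_j\ge0$ and
$\rho_j=\alpha'_j/\alpha_j$. Let $q$ and $q'$ be flows that arise when all types
best-respond within $S$ to $\alpha$ and to $\alpha'$, respectively. Then
$\sum_jq'_jf(\rho_j)\ge\sum_jq_jf(\rho_j)$ for every nondecreasing $f$.
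\end{lemma}

\begin{proof}
Let $j$ and $k$ be best responses of type $t$ to $\alpha$ and $\alpha'$. Then
$v_{tj}\alpha_j>0$ and
\[
v_{tj}\alpha_j\rho_j\le v_{tk}\alpha_k\rho_k\le v_{tj}\alpha_j\rho_k .
\]
Hence $f(\rho_j)\le f(\rho_k)$. Average over the type and its two choices.
\end{proof}

With $\rho_{rj}=a_{rj}/h_j$, the lemma gives, for each $r$ and each nondecreasing
$f$,
\begin{equation}\label{eq:key}
\sum_jx_{rj}f(\rho_{rj})\ge\sum_jq_jf(\rho_{rj}).
\end{equation}

\subsection{Construction of economies}\label{app:zero}

Our constructions use zero valuations. To remove them, replace $v_{tj}$ by
$(1-\epsilon)v_{tj}+\epsilon d_j$, where $d_1>\dots>d_n>0$ sum to $1$. Profiles
form a compact set, and the equilibrium conditions are weak inequalities between
continuous functions. So every limit point of perturbed equilibria as
$\epsilon\to0$ is an equilibrium of the original economy. Both metrics are
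continuous, and they are positive at equilibria. Thus a bound on a ratio or
difference that holds for all original equilibria holds, up to $o(1)$, for all
perturbed ones. In the homogeneous case the perturbed ranking is strict, which
forces~\eqref{eq:homR}, so only the hidden outcome needs to be computed.

We also use the following observation.
\begin{itemize}
\item[($\ast$)] If each type values some school that another type does not value,
then in every revealed equilibrium students apply only to schools they value.
\end{itemize}
Indeed, if students $1,\dots,r-1$ behave in this way, each such school is still
free with positive probability. Student $r$ can then obtain positive utility,
whatever their type.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:inv}}\label{app:inv}

The flows determine the probability that each school is filled. They also
determine the admission probabilities~\eqref{eq:admit}, and hence all equilibrium
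utilities. So it suffices to show that the flows agree.

Suppose not, and take the first block whose flows $q,q'$ differ. Its size $b$ is
at least $2$, so $\phi_b$ is positive and strictly decreasing. Both equilibria
have the same $\beta$. The set $S=\{j:\beta_j>0\}$ is nonempty, as fewer than $n$
students precede the block, and so both flows are supported on $S$.
Lemma~\ref{lem:compare} with $f(\rho)=\rho-1$ gives
\[
\sum_{j\in S}(q'_j-q_j)\Big(\frac{\phi_b(q'_j)}{\phi_b(q_j)}-1\Big)\ge0 .
\]
Every term with $q_j\ne q'_j$ is negative, a contradiction. For the hidden
lottery $S=[n]$, so in that case the proof also allows zero valuations. \qed

\subsection{Proof of Theorem~\ref{thm:mr}}\label{app:mr}

\paragraph{Part (a), and $\MR^*_{\tR/\tH}=n$.}
Match rates lie in $[1/n,1]$, so Example~\ref{ex:one} gives both ratios equal to
$n$. By~\eqref{eq:fill} and concavity, $\mrh\le c_n$. For equality, take the
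\emph{uniform-prefix economy}: there are $n$ equally likely types, and type $t$
values each of the schools $1,\dots,t$ at $1/t$. If each type $t$ applies to
school $t$, then all $h_j$ equal $c_n$. This is therefore a hidden equilibrium,
with
\begin{equation}\label{eq:prefix}
\mrh=c_n\qquad\text{and}\qquad\swh=c_n\harm .
\end{equation}

\paragraph{Showing $\MR^*_{\tH/\tR}\le3$.}
Let $\tau_j$ be the number of the student who takes school $j$ under the revealed
lottery, with $\tau_j=\infty$ if nobody does. Then $a_{rj}=\Pr(\tau_j\ge r)$ and
$a_{rj}x_{rj}=\Pr(\tau_j=r)$. Take $f(\rho)=\rho$ in~\eqref{eq:key}, multiply by
$2r/n$, and sum over $r$ to get
\[
\sum_j\mathbb E Z_j\ge0,\qquad\text{where }
Z_j=\frac1{h_j}\sum_{r=1}^n\frac{2r}n\big(\one\{\tau_j=r\}-q_j\one\{\tau_j\ge r\}\big).
\]
Put $\lambda=nq_j$. If $\tau_j=\infty$, then $Z_j\le-\lambda$. If $\tau_j=sn$
with $s\le1$, then $Z_j\le(2s-\lambda s^2)/h_j$. Maximizing over $s\in[0,1]$ and
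using~\eqref{eq:h}, this is at most $(2-\lambda)(1+\lambda)\le3-\lambda$ when
$\lambda\le1$, and at most $(1+\lambda)/\lambda\le2$ when $\lambda\ge1$. In all
cases,
\[
Z_j\le3\cdot\one\{\tau_j\le n\}-\min\{1,nq_j\}.
\]
Take expectations, sum over $j$, and use~\eqref{eq:fill} to obtain
$0\le3n\mrr-n\mrh$.

\paragraph{Showing $\liminf\MR^*_{\tH/\tR}>1.08$.}
Form $g=\lfloor n/6\rfloor$ disjoint groups, each with one central school and
four side schools. Each central school has a type of prior $2/(3g)$ that values
only that school. Each side school has a type of prior $1/(12g)$ that values it
at $1/4$ and values its central school at $3/4$.

Under the hidden lottery, let each type apply to its own school. As $n\to\infty$,
the central admission probability tends to $(1-e^{-4})/4<1/4$, and the side one
tends to $2(1-e^{-1/2})>3/4$. So this is an equilibrium for large $n$.

Under the revealed lottery, ($\ast$) shows that a student $r\le g$ finds each
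central school free with probability at least $(1-1/g)^{g-1}>1/3$. These students
never apply to side schools. A side school is thus filled with probability at
most $1-(1-\frac1{12g})^{n-g}\to1-e^{-5/12}$. Counting matches per group,
\[
\liminf_{n\to\infty}\frac{\mrh}{\mrr}\ge
\frac{1-e^{-4}+4(1-e^{-1/2})}{1+4(1-e^{-5/12})}>\frac{2.555}{2.364}>1.08 .
\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:sw}}\label{app:sw}

\paragraph{Part (a).}
Homogeneous rankings force $v_{tj}\le1/j$, so $\swh\le\harm$.
By~\eqref{eq:h}, we also have
$1=\sum_jv_{tj}\le u_t\sum_j1/h_j\le(2n-1)u_t$, so $\swh\ge n/(2n-1)$. Together
with~\eqref{eq:prefix} and Example~\ref{ex:one}, this shows that over homogeneous
economies
\begin{equation}\label{eq:range}
c_n\harm\le\sup\swh\le\harm\qquad\text{and}\qquad\inf\swh=\frac n{2n-1}.
\end{equation}
Part (a) follows because $\swr=1$.

\paragraph{Showing $\SW^*_{\tR/\tH}\le1+(1+\ln n)^2$.}
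Let $y_{rj}=(\rho_{rj}-1)_+/(n-1)$. By~\eqref{eq:h} and the recursion for
$a_{rj}$,
\begin{equation}\label{eq:y}
y_{rj}\le q_j\qquad\text{and}\qquad y_{r+1,j}\le(1-x_{rj})y_{rj}.
\end{equation}
Also $v_{tj}a_{rj}\le u_t\rho_{rj}\le u_t(1+ny_{rj})$, and therefore
\begin{equation}\label{eq:reduce}
\frac{\swr}{\swh}\le1+\sum_{r=1}^n\max_jy_{rj}.
\end{equation}
Fix $\theta\in[0,1]$ and let $F_r=\sum_j(y_{rj}-\theta)_+$. Then
\begin{equation}\label{eq:contract}
F_{r+1}\le\sum_j(1-x_{rj})(y_{rj}-\theta)_+
\le\sum_j(1-q_j)(y_{rj}-\theta)_+\le(1-\theta)F_r .
\end{equation}
The first step uses~\eqref{eq:y}, the second is~\eqref{eq:key}, and the third
holds because $q_j\ge y_{rj}>\theta$ in every nonzero term. Since
$\sum_jy_{1j}\le1$, we have $F_1\le1-\theta$. Hence
$y_{rj}\le\theta+F_r\le\theta+e^{-\theta r}$. Choosing $\theta=(\ln r)/r$ gives
$y_{rj}\le(1+\ln r)/r$, and~\eqref{eq:reduce} gives the bound.

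\paragraph{Showing $\SW^*_{\tH/\tR}\le2\sqrt n$.}
For each type $t$, the utility $u_{tr}$ is nonincreasing in $r$, so
\[
1=\sum_jv_{tj}\Big(a_{nj}+\sum_{r<n}a_{rj}x_{rj}\Big)
\le nu_{tn}+\sum_{r<n}u_{tr}\le2\sum_ru_{tr}.
\]
Thus $\swr\ge1/2$. Next, let $z_j\in[0,1]$ be the expected welfare generated at
school $j$ under the hidden lottery, and let $W=\sum_jz_j=\swh\le n$. Under the
revealed lottery, student $r$ could play their type's hidden strategy. Averaged
over types, this earns $\sum_ja_{rj}z_j/(nh_j)\ge\frac1n\sum_ja_{rj}z_j$. At most
$r-1$ seats are already taken, so $\sum_j(1-a_{rj})z_j\le r-1$. Hence
\[
\swr\ge\frac1n\sum_{r=1}^n(W-r+1)_+\ge\frac1n\int_0^W(W-s)\,ds=\frac{W^2}{2n}.
\]
Multiplying the two lower bounds gives $(\swr)^2\ge W^2/(4n)$.

\paragraph{Showing $\SW^*_{\tH/\tR}=\Omega(\sqrt n)$.}
Let $n\ge8$ and $1\le m\le n/2$. In the \emph{common-rare economy}, only a common
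school $0$ and rare schools $1,\dots,m$ have value. Rare type $j\in[m]$ has prior
$1/n$, and values school $0$ at $2/3$ and school $j$ at $1/3$. The common type
has prior $1-m/n\ge1/2$, and values each rare school at $1/(2n)$ and school $0$
at $1-m/(2n)$. Unlike in~\cite{NW}, all types have the same favorite school.

Under the hidden lottery, let the common type apply to $0$ and rare type $j$ to
$j$. Then $1/n\le h_0\le2/n$, and $h_j=c_n>1/2$ for $j\in[m]$. The common type
earns at least $1/(2n)$, and a rare type earns at least
$1/6\ge\frac23\cdot\frac2n$. So this is an equilibrium, and $\swh\ge m/6$.

Under the revealed lottery, student $1$ takes school $0$. For $r\ge2$, let
$A_r=\sum_{j\in[m]}a_{rj}$. If $A_r>0$, a common student $r$ chooses a rare
school with the largest $a_{rj}$. So student $r$ takes a rare seat with
probability at least $A_r/(2m)$. There are only $m$ rare seats, and hence
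$\sum_{r\ge2}A_r\le2m^2$. Student $1$ contributes at most $1$ to welfare, later
common students at most $m/(2n)$ in total, and later rare students
$\sum_{r\ge2}A_r/(3n)$. Thus, in all equilibria,
\begin{equation}\label{eq:rare}
\swh\ge m/6\qquad\text{and}\qquad\swr\le2+m^2/n .
\end{equation}
Taking $m=\lfloor\sqrt n\rfloor$ gives a ratio of at least
$\lfloor\sqrt n\rfloor/18$. \qed

\subsection{Proof of Theorem~\ref{thm:diff}}\label{app:diff}

Part (a) follows from~\eqref{eq:homR} and~\eqref{eq:range}. These also show that
all four differences are positive for every $n\ge2$, since $c_n\harm>1$, so we
may assume $n$ is large. In part (b), the upper bounds hold because welfare lies
in $[0,n]$. Taking $m=\lfloor n/12\rfloor$ in~\eqref{eq:rare} gives
$\swh-\swr\ge m/12-2=\Omega(n)$.

For the other direction, take $g=\lfloor n/2\rfloor$ equally likely types. Each
has its own pair of schools, valued at $3/4$ and $1/4$. Under the hidden lottery
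it is an equilibrium for everyone to apply to their better school, whose
admission probability is then at least $1/3$ by~\eqref{eq:h}. Thus
$\swh=\frac34\sum_rb_r$, where $b_r=(1-1/g)^{r-1}$.

Under the revealed lottery, each student's flows $x,x'$ to a given pair sum to
$1/g$ by ($\ast$), so $(1-x)(1-x')\ge1-1/g$. The two admission probabilities
$a,a'$ of student $r$ therefore satisfy $a\ge aa'\ge b_r$. This student earns
$\frac14\max\{3a,a'\}\ge\frac14\max\{3b_r,\sqrt{3b_r}\}$. Hence
\[
\frac{\swr-\swh}n\ge\frac1{4n}\sum_r\big(\sqrt{3b_r}-3b_r\big)_+
\longrightarrow\frac14\int_0^1\big(\sqrt3e^{-s}-3e^{-2s}\big)_+\,ds .
\]
The integral is positive because $\sqrt3<e$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\paragraph{Showing $\SW^*_{\tR/\tH}\le1+\harm$.}
Write $y_r(S)=\sum_{j\in S}y_{rj}$. We claim that
\begin{equation}\label{eq:sets}
(|S|+r-1)\,y_r(S)\le|S|\qquad\text{for every }S\subseteq[n].
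\end{equation}
Singletons then give $y_{rj}\le1/r$, and~\eqref{eq:reduce} gives the bound.

For $r=1$ the claim follows from $y_{1j}\le q_j$. Assume it for $r$, fix $S$ of
size $k\ge1$, and put $N=k+r$. We need $Ny_{r+1}(S)\le k$, so by~\eqref{eq:y} we
may assume $y_r(S)>k/N$. Let $c=\max_{j\notin S}y_{rj}$, with $c=0$ if $S=[n]$.
Let $Q=\{j:y_{rj}>c\}\subseteq S$ and $d=k-|Q|$.

The set $Q$ consists of the largest entries of $S$. If it is nonempty, its
average entry therefore exceeds $1/N$. By~\eqref{eq:y}, \eqref{eq:key} and
Cauchy--Schwarz,
\[
y_r(S)-y_{r+1}(S)\ge\sum_{j\in Q}x_{rj}y_{rj}\ge\sum_{j\in Q}q_jy_{rj}
\ge\sum_{j\in Q}y_{rj}^2\ge\frac{y_r(Q)}N .
\]
Combining this with $y_r(S)\le y_r(Q)+dc$ gives
\[
(d+1)Ny_{r+1}(S)\le(N-d-1)\,y_r(Q)+dN\big(y_r(S)+c\big)
\le(k-d)+d(k+1)=(d+1)k .
\]
The second inequality applies~\eqref{eq:sets} to $Q$, and to $S$ together with an
outside school attaining $c$. (If $S=[n]$, add $y_r(S)\le1$ to~\eqref{eq:sets}
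for $S$ instead.) This proves the claim.

\paragraph{Showing $\SW^*_{\tR/\tH}=\Omega(\log n)$.}
For large $n$, let $B=2^K$ be the largest power of two with $6B^3<n$. Let
$g=\lfloor n/B\rfloor$ and $M=gB\in[n/2,n]$. Form $g$ groups of $K$ schools,
indexed within each group by $k=0,\dots,K-1$. At least $n/2$ schools are left
over. Each group has the following types, whose priors sum to $1/g$:
\begin{itemize}
\item one \emph{flexible} type of prior $1/M$, which values school $k$ at
$2^k/(B-1)$ for every $k$;
\item for each $k$, a \emph{crowding} type of prior $2^k/M$, which values school
$k$ at $B^{-2}$ and spreads its remaining value evenly over the leftover schools.
\end{itemize}
Under either policy students apply only to schools they value, by $h_j>0$ and
($\ast$). So every flow to school $k$ is at most $2^{k+1}/M\le B/M$.

Under the hidden lottery, \eqref{eq:h} gives $h_k\ge1/(3B)$. A crowding student
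earns at least $1/(3B^3)>2/n$ at their own school, and so applies there. Then
$q_k\ge2^k/n$, and $h_k\le2^{-k}$ by~\eqref{eq:fill}. Flexible students have total
prior $1/B$ and earn at most $1/(B-1)$. Hence
\[
\swh\le\frac n{B(B-1)}+\frac n{B^2}\le\frac{2n}{B(B-1)} .
\]

Under the revealed lottery, consider the numbers $r\in(M/2^{k+3},M/2^{k+2}]$.
Since $M/2^{k+3}\ge g/4\ge1$, there are at least $M/2^{k+4}\ge n/2^{k+5}$ of
them. For each one, a union bound gives $a_{rk}\ge1/2$, so a flexible student
earns at least $2^{k-1}/(B-1)$. The $K$ intervals are disjoint, and so
\[
\swr\ge\frac1B\sum_{k=0}^{K-1}\frac n{2^{k+5}}\cdot\frac{2^{k-1}}{B-1}
=\frac{Kn}{64B(B-1)}\ge\frac K{128}\,\swh .
\]
Since $K=\Theta(\log n)$, the bound follows. \qed

\end{document}
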